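\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\R}{{\cal R}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Weak randomness and an analogy to Kamae's theorem for place selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A place selection decides from the digits read so far whether to select the next digit.
Kamae's theorem on normal numbers and its algorithmic analogies concern selections that ignore the digits.
We treat arbitrary, possibly noncomputable, place selections under the uniform measure.
Call one uniformly admissible if it maps finite strings whose complexity rate tends to one to strings with the same property.
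We show that a place selection agrees with uniformly admissible ones outside sets of arbitrarily small measure if and only if, almost surely, its decisions have positive lower density and zero complexity rate given the input.
Preserving weak randomness of infinite sequences, without uniformity, forces this rate to be arbitrarily small with positive probability, but does not force it to vanish.
For normal numbers even the weaker conclusion fails.
We also prove a converse to the conservation of Martin-L\"of randomness: if a place selection preserves it, then with positive probability the input \(x\) and the output \(z\) satisfy \(K^x(z_1^m)\le K(m)+O(1)\).
No place selection turns all Martin-L\"of random sequences into 2-random ones.
\end{abstract}

\section{Introduction}
This paper is about the rules that always select a random subsequence from a random sequence.
A simple rule does so because it has no information with which to exploit its input.
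We ask whether simplicity is also necessary when the rule may look at the past digits, as in von Mises' theory of collectives.

Let \(\Omega\) and \(S\) be the sets of infinite and of finite binary sequences, and let \(P\) be the uniform measure on \(\Omega\).
We write \(x_1^n=x_1\cdots x_n\), \(|s|\) for the length of \(s\), and \(\Delta(s)\) for the set of infinite extensions of \(s\).
The subsequence of \(x\) at the places where \(y_i=1\) is denoted by \(x/y\).
A \emph{place selection} is any function \(\varphi:S\to\{0,1\}\).
For a finite or infinite input \(x\), its \emph{decisions} \(y_\varphi(x)\), a sequence of the same length as \(x\), and its \emph{output} \(\varphi[x]\) are defined by
\[
y_\varphi(x)_i:=\varphi(x_1^{i-1}),\qquad \varphi[x]:=x/y_\varphi(x).
\]
We call \(\varphi\) \emph{oblivious} if \(y_\varphi(x)\) is the same sequence \(y\) for all \(x\in\Omega\).

Let \(K\) be prefix complexity and \(K^x\) its version with oracle \(x\). Logarithms are to base 2.
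The set of Martin-L\"of random sequences is \(\R=\bigcup_c\R_c\), where
\(\R_c:=\{x\in\Omega\mid \forall n\ K(x_1^n)\ge n-c\}\).
Following Takahashi \cite{tak1}, \(x\in\Omega\) is \emph{weakly random} (for \(P\)) if \(K(x_1^n)/n\to1\).

For \(y\) of positive lower density, Kamae \cite{kamae} and Weiss \cite{weiss} proved the equivalence of\\
(i) \(y\) has Kamae entropy zero;\\
(ii) \(x/y\) is normal for every normal \(x\).\\
Van Lambalgen \cite{lambalgen} asked about the analogy in which (i) is \(K(y_1^n)/n\to0\) and normality is replaced by Martin-L\"of randomness.
Takahashi \cite{tak1,tak2} proved that \(K(y_1^n)/n\to0\) holds exactly when \(x/y\) has complexity rate one given \(y\) for every weakly random \(x\).
He assumed that \(y\) has positive density and is itself weakly random for some computable measure.
For another oblivious operation, bitwise addition of \(y\), Kuyper and Miller \cite{km} showed that \(\R\) is preserved if and only if \(K(y_1^n)\le K(n)+O(1)\).

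For selections that look at the digits, the results known to us are sufficient conditions and counterexamples.
Finite automata and some larger classes of rules preserve normality \cite{agafonov,kw}, while other simple rules do not \cite{mr}.
Computable place selections preserve Martin-L\"of randomness whenever the output is infinite, see \cite{shen}.
A converse faces an obstacle that is absent in the oblivious case.
A noncomputable rule can watch its own output and change its behavior as soon as the output starts to look nonrandom.
For normal numbers this destroys the implication (ii)\(\Rightarrow\)(i), see Example~\ref{ex-normal}.
We show that for algorithmic randomness a converse survives.

We call \(\varphi\) \emph{admissible} if \(\varphi[x]\) is infinite and weakly random for every weakly random \(x\).
A sequence \((s_k)\) of finite strings is \emph{weakly random} if \(|s_k|\to\infty\) and \(K(s_k)/|s_k|\to1\).
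We call \(\varphi\) \emph{uniformly admissible} if \((\varphi[s_k])\) is weakly random whenever \((s_k)\) is.
Taking \(s_k=x_1^k\) shows that uniform admissibility implies admissibility.
The role of Kamae entropy is played by
\[
h_\varphi(x):=\limsup_{n\to\infty}\frac1n K\bigl(y_\varphi(x_1^n)\bigm| x_1^n\bigr).
\]
In the following four propositions \(\varphi\) is an arbitrary place selection.

\begin{prop}\label{p-kamae}
The following are equivalent.\\
(i) For almost all \(x\), \(y_\varphi(x)\) has positive lower density and \(h_\varphi(x)=0\).\\
(ii) For every \(\varepsilon>0\) there is a uniformly admissible \(\psi\) with \(P\{x\mid y_\psi(x)=y_\varphi(x)\}>1-\varepsilon\).
\end{prop}

The passage from \(\varphi\) to \(\psi\) is needed because a rule can misbehave along a single sequence (Example~\ref{ex-path}).
The next criterion has no exceptional set.
It says that, given the output, the input costs only as many bits as there are rejected digits. Their positions cost nothing.

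\begin{prop}\label{p-exact}
The following are equivalent.\\
(i) For every weakly random \((s_k)\), the outputs \(z_k=\varphi[s_k]\) satisfy
\[
\liminf_k |z_k|/|s_k|>0,\qquad K(s_k|z_k)\le |s_k|-|z_k|+o(|s_k|).
\]
(ii) \(\varphi\) is uniformly admissible.\\
If they hold, then \(K(z_k|s_k)=o(|s_k|)\) for every weakly random \((s_k)\).
\end{prop}

Without uniformity there is no Borel criterion (Example~\ref{ex-borel}), but a complexity rate bounded away from zero remains an obstruction.

\begin{prop}\label{p-plain}
For every \(\varepsilon>0\) there is \(\delta>0\), independent of \(\varphi\), with the following property.
Suppose that for every \(x\in\R\) the output \(z=\varphi[x]\) is infinite and \(\liminf_m K(z_1^m)/m>1-\delta\).
Then \(P\{x\in\Delta(s)\mid h_\varphi(x)<\varepsilon\}>0\) for every \(s\in S\).
In particular, if \(\varphi\) is admissible, the essential infimum of \(h_\varphi\) on every cylinder is zero.
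\end{prop}

The infimum need not be attained on a set of positive measure (Example~\ref{ex-positive}).
For an oblivious selection, \(h_\varphi(x)=\limsup_n K(y_1^n)/n\) almost surely, by (F4) below.
So Proposition~\ref{p-plain} contains the necessity of \(K(y_1^n)/n\to0\) in both Takahashi's and van Lambalgen's settings, for every \(y\) with infinitely many ones.

For Martin-L\"of randomness the error terms become constants. For \(z=\varphi[x]\), consider the condition
\begin{equation}\label{info}
z\text{ is infinite, and }\ K(z_1^m)-K^x(z_1^m)\ge m-b\ \text{ for all }m.
\end{equation}
It says that the randomness of the output comes from the input and not from the rule.
Since \(K(z_1^m)\le m+K(m)+O(1)\), it implies \(K^x(z_1^m)\le K(m)+O(1)\).

\begin{prop}\label{p-ml}
(a) The following are equivalent.\\
(i) For every \(c\) there is \(b\) such that (\ref{info}) holds for all \(x\in\R_c\).\\
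(ii) For every \(c\) there is \(c'\) such that \(\varphi[x]\in\R_{c'}\) for all \(x\in\R_c\).\\
(b) Suppose only that \(\varphi[x]\in\R\) for all \(x\in\R\).
Then in every cylinder, the \(x\) that satisfy (\ref{info}) for some \(b\) form a set of positive measure.
This set contains a member of \(\R\) that is computable from the halting problem \(\emptyset'\).\\
(c) There is \(x\in\R\) such that \(\varphi[x]\) is finite or is not 2-random, i.e., not Martin-L\"of random relative to \(\emptyset'\).
\end{prop}

In Propositions~\ref{p-exact} and \ref{p-ml}(a), the substance is (ii)\(\Rightarrow\)(i).
Both proofs attach to each possible output \(z\) a test on the digits selected \emph{after} \(z\).
A rule that has produced \(z\) must pass this test on all sufficiently random continuations of the input.
The strings \(z\) for which some rule can do this are enumerable.
We show that there are few of them, however the rules are chosen, and so \(z\) has a short description given the input.

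Several ingredients have earlier models.
Coupling a process of positive entropy with coin tossing is the idea behind Kamae's theorem and goes back to Furstenberg \cite{furstenberg}.
Our coupling subtracts a conditional mean, so that the conditional laws evolve as in a discrete form of Eldan's stochastic localization \cite{eldan}.
Enumerating the strings that are far from all random ones is used for Hamming distance in \cite{gmsw}, and covering an enumerable set while it is enumerated is used in \cite{vv}.
Turning a cover of independent events into a Kraft inequality is the method of \cite{bm,km}.
In our setting the rules can align the events with each other, and Lemmas~\ref{l-coupling} and \ref{l-walk} overcome this.

\section{Weak randomness}
We use the following standard facts, see \cite{dh,lv}.

(F1) \(K(s,t)=K(s)+K(t|s)+O(\log(|s|+|t|+2))\).

(F2) The sets \(\R_c\) are uniformly effectively closed, and \(P(\R_c)\ge1-2^{-c}\).
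Every nonempty \(\R_c\cap\Delta(s)\) has positive measure.
If \(G_j\) are uniformly effectively open and \(P(G_j)=O(2^{-j})\), then each \(\R_c\) is disjoint from \(G_j\) for all large \(j\).

(F3) If a place selection almost surely selects at least \(m\) digits, then the first \(m\) of them are uniformly distributed.

(F4) For fixed \(y\) and almost all \(x\), \(K(y_1^n|x_1^n)=K(y_1^n)+O(\log n)\).
Indeed \(\E\,2^{-K(w|x_1^n)}=O(2^{-K(w|n)})\) by the coding theorem, and we apply Markov's inequality and the Borel--Cantelli lemma.

A \emph{table} of depth \(N\) is a place selection that vanishes on all strings of length at least \(N\).
It is a finite object, so it has a complexity.
An \emph{\(m\)-table} is a table that selects exactly \(m\) digits from every infinite sequence.

(F5) Let \(Q\) be closed, and suppose that \(\varphi\) selects at least \(m\) digits after \(s\) from each \(s\omega\in Q\).
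Then there is an \(m\)-table \(\psi\) such that \(\psi[\omega]\) consists of the first \(m\) of these digits whenever \(s\omega\in Q\).
Indeed, by compactness they are selected within some number \(N\) of steps.
Let \(\psi\) imitate \(\varphi(s\,\cdot)\) for \(N\) steps and then select every digit, stopping in any case after \(m\) selections.

Let \(d\) be the Hamming distance and \(H\) the binary entropy function.

\begin{lemma}\label{l-coupling}
For every \(\varepsilon\in(0,1)\) there is a rational \(\gamma\in(0,1/2)\) with the following property.
Let \(m\ge4/\varepsilon\), let \(W\subset\{0,1\}^m\) have at least \(2^{\varepsilon m}\) elements, and let \(\psi_w\) be an \(m\)-table for each \(w\in W\). Then
\begin{equation}\label{bad}
P\{x\mid \exists w\in W\ \ d(\psi_w[x],w)\le(1/2-\gamma)m\}>\gamma .
\end{equation}
\end{lemma}
\noindent Proof)
Choose \(\beta\in(0,1/2)\) with \(4H(\beta)\le\varepsilon/4\), and a positive rational \(\gamma<\beta\varepsilon/60\).
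Let \(N\) bound the depths of the tables. Take \(x\in\{0,1\}^N\) and put \(\xi_t:=2x_t-1\).
Let \(a_t^w:=2w_j-1\) if \(t\) is the \(j\)th place selected by \(\psi_w\), and \(a^w_t:=0\) if \(t\) is not selected.
Then \(a_t^w\) is a function of \(w\) and \(x_1^{t-1}\), and
\[
\sum_t a_t^w\xi_t=m-2d(\psi_w[x],w).
\]

We construct a random pair \((w,x)\). Choose \(w\) uniformly from \(W\).
When the law of \((w,x_1^{t-1})\) has been defined, put \(b_t:=\E(a_t^w\mid x_1^{t-1})\) and choose \(x_t\) so that
\[
\E(\xi_t\mid w,x_1^{t-1})=\theta_t:=(a_t^w-b_t)/2\in[-1,1].
\]
Then \(\E(\xi_t\mid x_1^{t-1})=0\), so \(x\) is exactly uniform.
Let \(v:=\E\sum_t(a_t^w-b_t)^2\). Since \(\E\,b_t(a_t^w-b_t)=0\), we have
\begin{equation}\label{gain}
\E\bigl(m-2d(\psi_w[x],w)\bigr)=\E\sum_t a_t^w\theta_t=v/2 .
\end{equation}

We bound \(v\) from below by means of the Shannon entropy \(\Ent\) and the mutual information \(I\).
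The chain rule and the inequality \(H((1+\theta)/2)\ge1-\theta^2\) give
\[
I(w;x)=\sum_t\E\bigl(1-H((1+\theta_t)/2)\bigr)\le v/4 .
\]
Let \(\hat b_t\) be a point of \(\{-1,0,1\}\) nearest to \(b_t\), and let \(J\) be the number of \(t\) with \(\hat b_t\ne a_t^w\).
For each such \(t\) we have \(|a_t^w-b_t|\ge1/2\), so \(\E J\le4v\).
The nonzero terms of \((\hat b_t)\) spell a binary word \(u\) that depends only on \(x\), and those of \((a_t^w)\) spell \(w\).
If \(J\le\beta m\), then \(|u|\le2m\), and \(w\) arises from \(u\) by at most \(\beta m\) deletions and at most \(\beta m\) insertions.
For given \(x\), the number of such \(w\) is at most
\[
2^{2mH(\beta/2)}\,2^{mH(\beta)}\,2^{\beta m}\le 2^{4H(\beta)m}\le2^{\varepsilon m/4}.
\]
The event \(J>\beta m\) has probability at most \(4v/(\beta m)\).
Conditioning on whether it occurs, we get \(\Ent(w|x)\le1+\varepsilon m/4+4v/\beta\). Hence
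\[
\varepsilon m\le\Ent(w)=I(w;x)+\Ent(w|x)\le\varepsilon m/2+5v/\beta ,
\]
and so \(v/2\ge\beta\varepsilon m/20>3\gamma m\).
Finally let \(p\) be the probability in (\ref{bad}).
Since \(x\) is uniform, (\ref{gain}) gives \(v/2\le2\gamma m+pm\). Therefore \(p>\gamma\).
\qed

\begin{lemma}\label{l-list}
Let \(\varepsilon,\gamma\) be as in Lemma~\ref{l-coupling}.
Let \(Q\) be an effectively closed set with index \(q\), and let \(s\in S\) satisfy \(P(Q\mid\Delta(s))\ge1-\gamma\).
Put \(z=\varphi[s]\) and \(m=|z|\).
Suppose that for every \(x\in Q\cap\Delta(s)\), the output has at least \(2m\) digits and
\begin{equation}\label{twice}
K(\varphi[x]_1^{2m})\ge(2-\gamma^2)m .
\end{equation}
If \(m\ge m_0\), then \(K(z|s,q)\le\varepsilon m+O(\log m)\). Here \(m_0\) and the implied constant depend only on \(\varepsilon\).
\end{lemma}
\noindent Proof)
Call \(w\in\{0,1\}^m\) \emph{safe} if there is an \(m\)-table \(\psi\) such that \(d(\psi[\omega],w)>(1/2-\gamma)m\) whenever \(s\omega\in Q\).
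For a given table, this says that a given clopen set misses \(Q\).
By compactness, the safe words can therefore be enumerated from \(s,q,m\).
There are fewer than \(2^{\varepsilon m}\) of them.
Otherwise Lemma~\ref{l-coupling} would give a set of measure greater than \(\gamma\) disjoint from \(\{\omega\mid s\omega\in Q\}\).

It remains to show that \(z\) is safe. Take the \(m\)-table \(\psi\) of (F5).
Suppose that \(s\omega\in Q\) and \(d(\psi[\omega],z)\le(1/2-\gamma)m\).
Then the output of \(s\omega\) begins with \(z\psi[\omega]\), and
\[
K(z\psi[\omega])\le m+mH(1/2-\gamma)+O(\log m)\le(2-2\gamma^2)m+O(\log m).
\]
For large \(m\) this contradicts (\ref{twice}).
\qed

\medskip
Lemma~\ref{l-list} describes the output, but many sequences of decisions give the same output.
The next lemma recovers the decisions for almost all inputs, and it does so by a rule that looks only at the past. Put
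\[
C_\varphi(s):=\min\{K(\psi)\mid \psi\text{ is a table and }y_\psi(s)=y_\varphi(s)\}.
\]
Clearly \(K(\varphi[s]\,|\,s)\le K(y_\varphi(s)|s)+O(1)\le C_\varphi(s)+O(1)\).

\begin{lemma}\label{l-decisions}
For every \(\varphi\), almost all \(x\) and all large \(n\),
\[
C_\varphi(x_1^n)\le r+\log\sum_{i\le 2r+12\lceil\log n\rceil}\binom ni+O(\log n),
\qquad\text{where } r=K(\varphi[x_1^n]\,|\,x_1^n).
\]
In particular, for almost all \(x\), if \(\limsup_n r/n\le\alpha<1/4\) then \(\limsup_n C_\varphi(x_1^n)/n\le\alpha+H(2\alpha)\).
\end{lemma}
\noindent Proof)
First compare two place selections on a uniform \(s\in\{0,1\}^n\).
Call \(t\) a \emph{check} if they have made different numbers of selections before \(t\) and the one that is behind selects \(t\).
The check is \emph{passed} if \(s_t\) equals the corresponding digit of the other output.
Both the occurrence of a check and the required digit are determined by \(s_1^{t-1}\).
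So the probability that at least \(D\) checks occur and all are passed is at most \(2^{-D}\).
If the two outputs are equal, then all checks are passed, and each \(j\) for which the \(j\)th selected places differ gives its own check, at the later of the two places. Therefore
\begin{equation}\label{collision}
P\{\text{the outputs are equal and the decisions differ in at least }2D\text{ places}\}\le2^{-D}.
\end{equation}

Now fix \(n\) and an integer \(r\le2n\).
The set \(L:=\{(s,z)\mid |s|=n,\ K(z|s)\le r\}\) is enumerable from \(n,r\) and has at most \(2^{n+r}\) elements.
We enumerate tables \(\psi_1,\psi_2,\ldots\) of depth \(n\).
Given \(\psi_1,\ldots,\psi_i\), search for a table \(\psi_{i+1}\) such that at least \(2^n/n^3\) strings \(s\) satisfy
\[
(s,\psi_{i+1}[s])\in L,\qquad \psi_{i+1}[s]\notin\{\psi_1[s],\ldots,\psi_i[s]\}.
\]
Different steps use disjoint subsets of \(L\).
So at most \(n^32^r\) tables are found, and each has complexity at most \(r+O(\log n)\).

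The last search never ends, although the restriction of \(\varphi\) to depth \(n\) is one of the candidates.
Hence, outside a set of probability \(n^{-3}\), each \(s\) with \(K(\varphi[s]\,|\,s)\le r\) has \(\varphi[s]=\psi_i[s]\) for some \(i\).
Apply (\ref{collision}) to \(\varphi\) and each \(\psi_i\), with \(D=r+6\lceil\log n\rceil\).
Outside a further set of probability \(n^{-3}\), the equality \(\varphi[s]=\psi_i[s]\) implies that \(y_\varphi(s)\) and \(y_{\psi_i}(s)\) differ in fewer than \(2D\) places.
For each such place \(t\), reverse the value of \(\psi_i\) on all strings of length \(t-1\).
The resulting table makes the decisions \(y_\varphi(s)\) on \(s\), and its complexity obeys the stated bound.

The exceptional probabilities are summable over \(n\) and \(r\le2n\).
Since \(K(\varphi[s]\,|\,s)\le2n\) for large \(n\), the Borel--Cantelli lemma finishes the proof.
\qed

\medskip
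\noindent Proof of Proposition~\ref{p-exact})
Write \(n_k=|s_k|\) and \(m_k=|z_k|\).\\
(i) \(\Rightarrow\) (ii)\\
We have \(K(z_k)\ge K(s_k)-K(s_k|z_k)-O(1)\ge m_k-o(n_k)\), and \(n_k=O(m_k)\).\\
(ii) \(\Rightarrow\) (i)\\
Let
\[
Q(s,r):=\{s\omega\mid \forall j\ K(\omega_1^j|s)\ge j-r\}.
\]
This set is effectively closed, uniformly in \(s\) and \(r\), and \(P(Q(s,r)\mid\Delta(s))\ge1-2^{-r}\).
Its members are weakly random, so their outputs are infinite.
If \(s'\) extends \(s\) and is a prefix of a member of \(Q(s,r)\), then (F1) gives
\begin{equation}\label{extend}
|s'|-K(s')\le |s|-K(s)+r+O(\log|s'|).
\end{equation}

Let \((s_k)\) be weakly random. By (ii), \(m_k\to\infty\).
Suppose that \(m_k/n_k\to0\) along a subsequence.
By (F3), given \(\Delta(s_k)\), the next \(m_k\) selected digits are all zero with probability \(2^{-m_k}\).
So this happens for some member of \(Q(s_k,m_k+1)\), which has a prefix \(s_k'\) with \(\varphi[s'_k]=z_k0^{m_k}\).
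By (\ref{extend}), \((s_k')\) is weakly random along the subsequence.
But \(K(z_k0^{m_k})\le m_k+O(\log m_k)\), contrary to (ii). Thus \(\liminf_k m_k/n_k>0\).

Next fix \(\varepsilon\in(0,1)\), take \(\gamma\) from Lemma~\ref{l-coupling}, and fix \(r\) with \(2^{-r}\le\gamma\).
For all large \(k\), inequality (\ref{twice}) holds with \(m=m_k\) on all of \(Q(s_k,r)\).
Otherwise we could cut infinitely many counterexamples just after their \(2m_k\)th selected place.
By (\ref{extend}) this would give a weakly random sequence of strings whose outputs are not weakly random.
Lemma~\ref{l-list} now gives \(K(z_k|s_k)\le\varepsilon m_k+O(\log m_k)\).
As \(\varepsilon\) is arbitrary, \(K(z_k|s_k)=o(n_k)\). Finally, by (F1) and (ii),
\[
K(s_k|z_k)=K(s_k)+K(z_k|s_k)-K(z_k)+O(\log n_k)=n_k-m_k+o(n_k).
\]
\qed

\medskip
\noindent Proof of Proposition~\ref{p-kamae})\\
(i) \(\Rightarrow\) (ii)\\
By Lemma~\ref{l-decisions}, \(C_\varphi(x_1^n)/n\to0\) almost surely.
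By Egorov's theorem there are a nonempty set \(F\) with \(P(F)>1-\varepsilon\), a nondecreasing function \(f(n)=o(n)\), and constants \(p\in(0,1)\) and \(n_0\) such that
\[
C_\varphi(x_1^n)\le f(n),\qquad |\varphi[x_1^n]|\ge p(n-n_0)\qquad\text{for all }x\in F,\ n\ge0 .
\]
Let \(\psi(s):=\varphi(s)\) if \(s\) is a prefix of a member of \(F\), and \(\psi(s):=1\) otherwise.
Take any \(s\) of length \(n\), and let \(s_1^l\) be its longest prefix that extends to a member of \(F\).
On \(s\), the rule \(\psi\) agrees with \(\varphi\) at the first \(l\) places and selects every place after \(l+1\). Hence
\[
C_\psi(s)\le f(n)+O(\log n),\qquad|\psi[s]|\ge p(n-n_0)-1 .
\]
From a table that makes the decisions \(y_\psi(s)\), the selected digits and the rejected digits, we can rebuild \(s\) one digit at a time.
So \(K(s\,|\,\psi[s])\le n-|\psi[s]|+f(n)+O(\log n)\), and \(\psi\) is uniformly admissible by Proposition~\ref{p-exact}.\\
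(ii) \(\Rightarrow\) (i)\\
Let \(\psi\) be uniformly admissible. Almost every \(x\) is weakly random.
For such \(x\), Proposition~\ref{p-exact} shows that \(y_\psi(x)\) has positive lower density and that \(K(\psi[x_1^n]\,|\,x_1^n)=o(n)\).
By Lemma~\ref{l-decisions}, \(h_\psi=0\) almost surely.
The two properties in (i) depend only on the input and the decisions.
So they hold for \(\varphi\) with probability greater than \(1-\varepsilon\), for every \(\varepsilon\).
\qed

\medskip
\noindent Proof of Proposition~\ref{p-plain})
Choose \(\alpha\in(0,1/4)\) with \(\alpha+H(2\alpha)<\varepsilon\).
Take \(\gamma\) from Lemma~\ref{l-coupling} with \(\alpha\) in place of \(\varepsilon\), and put \(\delta:=\gamma^2/2\).
Given \(s\), choose \(c\) such that \(\R_c\cap\Delta(s)\) is nonempty.
The output is infinite on this compact set, so it depends continuously on the input.
By hypothesis the set is the union of the closed sets
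\[
F_N:=\{x\in\R_c\cap\Delta(s)\mid (\ref{twice})\text{ holds for all }m\ge N\}.
\]
By Baire's theorem, some \(F_N\) contains a nonempty set \(Q=\R_c\cap\Delta(t)\), where \(t\) extends \(s\).
This set is effectively closed, and it has positive measure by (F2).
By the Lebesgue density theorem, almost every \(x\in Q\) satisfies \(P(Q\mid\Delta(x_1^n))\ge1-\gamma\) for all large \(n\).
For these \(x\), Lemma~\ref{l-list} gives \(K(\varphi[x_1^n]\,|\,x_1^n)\le\alpha n+O(\log n)\).
By Lemma~\ref{l-decisions}, \(h_\varphi\le\alpha+H(2\alpha)<\varepsilon\) almost everywhere on \(Q\).
\qed

\section{Martin-L\"of randomness}
For constant error terms we need tests that stay almost uncorrelated under every choice of place selections.
We use random walks with very different step sizes.

\begin{lemma}\label{l-walk}
To each effectively closed set \(Q\) we can assign sets \(M^x\) of pairs \((z,k)\), \(z\in S\), \(k\ge1\), enumerable with oracle \(x\) uniformly in \(x\) and in an index of \(Q\), with the following properties.\\
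(1) The sum \(A(x):=\sum_{(z,k)\in M^x}2^{-k}\) satisfies \(P\{x\in Q\mid A(x)>B\}\le18/B\) for all \(B\ge1\).\\
(2) If a place selection \(\varphi\) maps \(Q\) into \(\R_{c'}\), then there is \(j\) such that \((z,K(z)-|z|+j)\in M^x\) for every \(x\in Q\) and every prefix \(z\) of \(\varphi[x]\).
\end{lemma}
\noindent Proof)
Number the pairs \((z,k)\) computably by \(e=1,2,\ldots\), and put \(p_e:=2^{-k}\).
Choose computably positive integers \(\ell_e\) such that \(p_e\ell_e\) is an integer and \(\ell_e\ge2^e\sum_{e'<e}\ell_{e'}\).
\emph{Walk \(e\)} starts at \(p_e\) and reads binary digits.
It moves up by \(1/\ell_e\) on a one and down by \(1/\ell_e\) on a zero.
It stops when it reaches \(0\) or \(1\), and in any case after \(D_e:=2^e\ell_e^2\) steps.
It \emph{wins} if it stops at \(1\), and it \emph{expires} if it stops strictly between \(0\) and \(1\).
On uniform digits its final value has mean \(p_e\).
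So it wins with probability at most \(p_e\), and the variance of its final value is at most \(p_e\).
Without the time limit its expected duration is \(p_e(1-p_e)\ell_e^2\), so it expires with probability at most \(2^{-e}\).

Call \(e\) \emph{safe at} \(s\) if there is a \(D_e\)-table \(\psi\) such that walk \(e\) does not win on \(\psi[\omega]\) for any \(\omega\) with \(s\omega\in Q\).
This relation is enumerable, as in Lemma~\ref{l-list}.
Let \(M^x\) consist of the pairs that are safe at some prefix of \(x\).

(1) Fix a witnessing table whenever \(e\) is safe at \(s\).
By monotone convergence it suffices to prove the bound with \(e\) restricted to a finite set, and we so restrict it.
Read a uniform \(x\).
At time \(n\), go in increasing order through those \(e\) for which \(x_1^n\) is the shortest prefix at which \(e\) is safe.
Launch walk \(e\) if the starting values of the walks already launched sum to at most \(B\).
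It is driven by the digits that its table selects from \(x_{n+1}x_{n+2}\cdots\).
By (F3) these digits are uniform given \(x_1^n\).
Let \(A'\) be the sum of the starting values of all launched walks.
Then \(A'\le B+1\), and \(A(x)>B\) implies \(A'>B\).

Let \(U_e\) be the final value of walk \(e\) minus \(p_e\) if it is launched, and \(0\) otherwise. Then
\[
U_e=\ell_e^{-1}\sum_t\chi_t^e\,(2x_t-1),
\]
where \(\chi^e_t\in\{0,1\}\) indicates that walk \(e\) moves at time \(t\).
It is determined by \(x_1^{t-1}\), and \(\sum_t\chi_t^e\le D_e\).
The variance bound gives \(\sum_e\E U_e^2\le\E A'\le B+1\).
For \(e'<e\), orthogonality of martingale increments gives
\[
\E U_eU_{e'}=\frac{\E\sum_t\chi_t^e\chi_t^{e'}}{\ell_e\ell_{e'}}
\le\frac{\E\sum_t\chi_t^{e'}}{\ell_e\ell_{e'}}
=\frac{\ell_{e'}}{\ell_e}\,\E U_{e'}^2\le\frac{\ell_{e'}}{\ell_e}.
\]
By the choice of \(\ell_e\), we obtain \(\E(\sum_eU_e)^2\le B+3\le4B\).

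Let \(Z\) be the number of launched walks that expire, so that \(\E Z\le1\).
If \(x\in Q\), no launched walk wins, and hence \(\sum_eU_e\le Z-A'\).
If also \(A(x)>B\), then \(Z\ge B/2\) or \(\sum_eU_e\le-B/2\).
These events have probabilities at most \(2/B\) and \(16/B\).

(2) Let \(G_j\) be the set of all \(z\omega\) such that walk \((z,k)\) wins on \(\omega\) for some \(k\ge\max\{1,K(z)-|z|+j\}\).
These sets are uniformly effectively open, and
\[
P(G_j)\le\sum_z2^{-|z|}\,2^{1+|z|-K(z)-j}\le2^{1-j}.
\]
By (F2) there is \(j>c'\) with \(G_j\cap\R_{c'}=\emptyset\).
Let \(x\in Q\), let \(z\) be a prefix of \(\varphi[x]\), and let \(s\) be a prefix of \(x\) with \(\varphi[s]=z\).
Put \(k:=K(z)-|z|+j\), which is at least \(1\).
For each \(s\omega\in Q\), the output begins with \(z\) and avoids \(G_j\).
So walk \((z,k)\) does not win on the digits selected after \(s\).
By (F5), \((z,k)\) is safe at \(s\).
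\qed

\medskip
\noindent Proof of Proposition~\ref{p-ml})
Suppose that \(\varphi\) maps an effectively closed set \(Q\) into some \(\R_{c'}\), and let \(B\ge1\) be an integer.
By the Kraft--Chaitin theorem relative to \(x\), if \(A(x)\le B\) then \(K^x(z)\le k+O(1)\) for all \((z,k)\in M^x\).
The constant depends only on \(B\) and the index of \(Q\).
Together with Lemma~\ref{l-walk}(2), this shows that
\begin{equation}\label{local}
\text{there is }b\text{ such that (\ref{info}) holds for all }x\in Q\text{ with }A(x)\le B .
\end{equation}
(a) (i) \(\Rightarrow\) (ii)\\
This is immediate from \(K^x\ge0\).\\
(ii) \(\Rightarrow\) (i)\\
Let \(A_i\) be the function of Lemma~\ref{l-walk} for \(Q=\R_i\).
The sets \(\{x\mid A_i(x)>2^i\}\) are uniformly effectively open, and their measures are at most \(19\cdot2^{-i}\).
Given \(c\), by (F2) there is \(i\ge c\) such that \(A_i\le2^i\) on \(\R_c\).
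Apply (\ref{local}) with \(Q=\R_i\) and \(B=2^i\).

(b) Given \(s\), choose \(c\) such that \(\R_c\cap\Delta(s)\) is nonempty.
This set is the union over \(c'\) of its closed subsets on which \(\varphi[x]\in\R_{c'}\).
By Baire's theorem, one of them contains a nonempty set \(Q=\R_c\cap\Delta(t)\), and \(P(Q)>0\) by (F2).
For an integer \(B>18/P(Q)\), the set \(\{x\in Q\mid A(x)\le B\}\) is effectively closed and has positive measure.
Its leftmost member is computable from \(\emptyset'\). Now apply (\ref{local}).

(c) Otherwise (b) applies and gives \(x\in\R\), computable from \(\emptyset'\), that satisfies (\ref{info}).
Then \(K^{\emptyset'}(z_1^m)\le K^x(z_1^m)+O(1)=O(\log m)\), so \(z=\varphi[x]\) is not 2-random, a contradiction.
\qed

\section{Examples}
The examples show why the statements have the form they do. We fix \(\rho\in\R\).

\begin{example}\label{ex-normal}
\emph{The analogy to Proposition~\ref{p-plain} for normal numbers is false.}
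Let \(y_{2i}=\rho_i\) and \(y_{2i-1}=1-\rho_i\).
We construct \(\varphi\) that preserves normality, although for almost all \(x\) the decisions differ from \(y\) in only finitely many places.
Then almost surely the decisions have positive Kamae entropy, and \(h_\varphi=1/2\) by (F4).

Divide the places into consecutive blocks \(I_k\) of length \(2k\).
Call a word of length \(k\) \emph{balanced} if, for every \(u\) with \(1\le|u|\le\log k\), the number of occurrences of \(u\) is within \(k^{3/4}\) of \(k2^{-|u|}\).
The rule follows \(y\), with one exception.
When it has followed \(y\) on \(I_k\) and obtained an unbalanced word, it selects every place of \(I_{k+1},\ldots,I_{2k}\).
By the bounded differences inequality, the probabilities of unbalanced words are summable in \(k\).
So almost surely the exception occurs finitely often.

Let \(x\) be normal and fix a word \(u\).
The output up to a place in \(I_k\) has length of order \(k^2\). We estimate the error in the number of occurrences of \(u\) in it.
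Balanced words contribute \(O(k^{7/4})\).
Block boundaries and the last incomplete block contribute \(O(k)\).
Unbalanced words contribute \(O(k)\), since their lengths at least double.
A stretch copied from \(x\) and ending at place \(n\) contributes \(o(n)\).
The endpoints of the completed stretches grow geometrically, so all stretches together contribute \(o(k^2)\).
Thus \(\varphi[x]\) is normal.
\end{example}

\begin{example}\label{ex-positive}
\emph{An admissible selection can have \(h_\varphi>0\) almost surely.}
The rule selects one digit \(z_i\) from each pair of places \(2i-1,2i\).
Let \(a_i\) be the number of \(j<i\) with \(K(z_1^j)<j-\sqrt j\).
Select \(2i\) if \(\rho_i=1\) and \(2^{a_i}\) divides \(i\), and select \(2i-1\) otherwise.
If \(a_i\) is bounded, the output is weakly random.
If \(a_i\to\infty\), the decisions differ from \(1010\cdots\) on a set of density zero.
Then \(K(x_1^{2m})\le K(z_1^m)+m+o(m)\), and the output is weakly random whenever \(x\) is.
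So \(\varphi\) is admissible.
By (F3), \(a_i\) is almost surely equal to some \(a\) from some point on, and then \(h_\varphi(x)=2^{-a-1}\) by (F4).
Hence uniformity cannot be dropped from Proposition~\ref{p-kamae}.
\end{example}

\begin{example}\label{ex-path}
\emph{We cannot require \(\psi=\varphi\) in Proposition~\ref{p-kamae}.}
Let \(\varphi(s)=\rho_{|s|+1}\) if \(s\) is a prefix of \(\rho\), and \(\varphi(s)=1\) otherwise.
The decisions are determined by the input and the place where it leaves \(\rho\).
So for every \(x\) we have \(h_\varphi(x)=0\), and the decisions have positive density. However \(\varphi[\rho]=111\cdots\).
\end{example}

\begin{example}\label{ex-borel}
\emph{The admissible place selections form a complete coanalytic set, and so do those that preserve normality.}
Both sets are coanalytic by their definitions.
We reduce to each of them the complete coanalytic set of well-founded trees on \(\Nb\), see \cite{kechris}.
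Read the digits of \(x\) at the square places as a code \(0^{a_1}10^{a_2}1\cdots\).
Given a tree \(T\), call a square \(n\) a \emph{trigger} if \(x_n=1\), \(x_i=\rho_i\) for all nonsquares \(i\le n\), and the sequence \((a_1,\ldots,a_l)\) coded up to \(n\) belongs to \(T\).
Let \(\varphi_T\) reject the place \(i\) exactly when \(\rho_i=0\) and \(n<i\le2n\) for some trigger \(n\).
The map \(T\mapsto\varphi_T\) is continuous.

If \(T\) is well-founded, every \(x\) has finitely many triggers, and only finitely many digits are rejected.
If \(T\) has an infinite branch, let \(x\) code this branch and agree with \(\rho\) at the nonsquares.
Then \(x\) is weakly random and normal.
After each trigger \(n\), the output gains \(n/2+o(n)\) consecutive digits of which only \(O(\sqrt n)\) are zeros.
So it is neither normal nor weakly random.
In particular, no Borel condition on \(\varphi\) characterizes either property.
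\end{example}

\end{document}
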